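# Sharp variance bounds and a central limit theorem for empirical higher-order product densities

Claude

*Autonomous unpublished manuscript*

**Abstract** Heinrich and Klein (2011) stated a central limit theorem for the kernel estimator of the $\ell$th-order product density of a Brillinger-mixing point process in $\mathbb R^d$, with variance of order $1/N_n$. Here $N_n=b_n^{d(\ell-1)}|W_n|$, $b_n$ is the bandwidth and $W_n$ is the window. We show that for $\ell\ge3$ their hypotheses imply the variance bound
$$N_n^{-1}\Big(b_n^{-o(1)}+o\big(\min\{N_n,\,b_n^{-d(\ell-3)}\}\big)\Big).$$
Examples show that the first term cannot be reduced at generic arguments, and that the second cannot be reduced when $\ell\ge4$. The stated theorem therefore fails for every $\ell\ge3$. For $\ell\ge4$ it fails even if all product densities are bounded and continuous. For processes with bounded product densities we prove asymptotic normality under an additional condition on the subconfigurations with more than $(\ell+1)/2$ points. This condition is void for $\ell=3$, and none of its exponents can be lowered.

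**Keywords** Higher-order product densities · kernel estimators · Brillinger mixing · worst-case variance · Cox cluster processes · $\chi^2$-goodness-of-fit tests

**Mathematics Subject Classification** 60G55 · 62M30 · 60F05 · 62G20

## 1 Introduction

Product densities of order three and higher describe features of a stationary point process that second-order characteristics miss. Kernel estimation of product densities goes back to Krickeberg [14]. Jolivet [13] outlines a proof of asymptotic normality under Brillinger mixing, and Heinrich [9] treats the second-order estimator for Poisson cluster processes. Heinrich and Klein [10] point out that Jolivet's argument needs local conditions on the cumulant measures. They supply such conditions and derive central limit theorems (CLTs) and $\chi^2$-tests, first for order two and then, in their Theorems 5.2 and 5.3 and Corollary 5.4, for any order $\ell$. All our statements about [10] refer to the 2011 preprint; we have not compared it with the journal version.

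Biscio and Lavancier [1] use the second-order results for determinantal processes. Błaszczyszyn et al. [3, 4] and Cong et al. [6] prove CLTs for general local statistics under quantitative decay of dependence. They assume a lower bound on the variance and normalize by the true standard deviation. Björklund [2] and Frommer and Hanke [8] study variances of pattern statistics in connection with hyperuniformity. To our knowledge, no earlier work determines the possible order of the variance for a shrinking kernel under the hypotheses of [10] when $\ell\ge3$.

In the present paper we determine this order. Put $N_n=b_n^{d(\ell-1)}|W_n|$ and let $v_n$ be $N_n$ times the variance of the estimator. According to [10], $v_n$ has a finite limit. We prove that
$$v_n\le b_n^{-\eta}+o(M_n)\quad\text{for every }\eta>0,\qquad M_n:=\min\{N_n,\,b_n^{-d(\ell-3)}\}.\tag{1}$$
Conversely, for suitable processes $v_n$ exceeds, along a subsequence, any given sequence $b_n^{-o(1)}$ if the argument is generic, and any given sequence $o(M_n)$ if $\ell\ge4$. The $\chi^2$-test of [10] requires $b_n^2N_n\to0$. If $d\ge2$ and $\ell\ge4$, this forces $M_n=N_n$ for large $n$, so the hypotheses guarantee *no rate of convergence at all*. We then give a condition that restores the CLT when the product densities are bounded. Our examples do not concern the second-order CLTs of [10].

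The proof in [10] asserts that an integral involving at least two cumulant measures is $O(N_n)$. With $r$ cumulant measures, Brillinger mixing gives only $O(b_n^{d(r-1)}|W_n|)$, which suffices when $\ell=2$. Heuristically, the gap can be exploited as follows. A copy of an $\ell$-point configuration may consist of a copy of $\ell-1$ of its points and one unrelated point. Let the intensity of the smaller copies fluctuate like a Gaussian field with correlation volume $V$. This adds about $b_n^{2d(\ell-2)}V$ to the total variation of one cumulant measure and about $b_n^{d(\ell-1)}V$ to $v_n$. The ratio is $b_n^{-d(\ell-3)}$.

Since intensities are nonnegative, we replace the Gaussian field by a bounded field that imitates finitely many of its moments. Moment matching is a familiar device in counterexamples to CLTs, see Bradley and Pruss [5]. The upper bound uses Janson's version [11] of the Marcinkiewicz theorem; arguments of this kind are applied to point processes in [3].

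We now fix some notation, following Daley and Vere-Jones [7] and [10]. A point process (PP) $\Psi$ in $\mathbb R^d$ is always simple and stationary, with intensity $\lambda>0$ and finite moments. Its factorial moment and factorial cumulant measures are $\alpha^{(k)}$ and $\gamma^{(k)}$. Their Lebesgue densities, if they exist, are written as $\lambda\varrho^{(k)}$ and $\lambda c^{(k)}$, evaluated at $(x_1-x_0,\dots,x_{k-1}-x_0)$. We call $\varrho^{(k)}$ the *product density* and $c^{(k)}$ the *cumulant density* of order $k$. For a Borel set $B\subset(\mathbb R^d)^k$ that is invariant under simultaneous translations, put
$$\|\gamma^{(k)}\|_B:=|\gamma^{(k)}|\big(B\cap\{x_i\in[0,1]^d\}\big).$$
This does not depend on $i$. The PP is *Brillinger-mixing* if this number is finite for $B=(\mathbb R^d)^k$ and every $k$. We write $b(x,r)$ for a closed ball, $o$ for the origin and $|\cdot|$ for Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line.

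Section 2 contains the estimator and the conditions. Section 3 proves the upper bound (1), Section 4 the lower bounds, and Section 5 the CLT. Three auxiliary lemmas are collected in the appendix.

## 2 Empirical product densities and conditions

Throughout, $\ell\ge3$ and $D:=d(\ell-1)$. The following condition of [10] is always assumed.

**Wbk.** The windows $W_n$ are increasing, convex and compact, and their inradii tend to infinity. The bandwidths $b_n$ decrease to zero, and $N_n=b_n^D|W_n|\to\infty$. The kernel $k_D:\mathbb R^D\to\mathbb R$ is bounded and symmetric, vanishes outside some ball $b(o,R)$, and has integral one.

An argument $u=(u_1,\dots,u_{\ell-1})\in\mathbb R^D$ is identified with the configuration $(u_0,\dots,u_{\ell-1})$, where $u_0:=o$. We always assume that these $\ell$ points are distinct. For a function $f$ on $(\mathbb R^d)^\ell$, let $\Psi(f)$ be the sum of $f$ over all $\ell$-tuples $\mathbf x=(x_0,\dots,x_{\ell-1})$ of distinct points of $\Psi$.

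**Definition.** The kernel estimator of $\lambda\varrho^{(\ell)}(u)$ is $\hat\varrho_n(u):=S_n/N_n$, where $S_n:=\Psi(f_n)$ and
$$f_n(\mathbf x):=\mathbb 1_{W_n}(x_0)\,k_D\Big(\frac{x_1-x_0-u_1}{b_n},\dots,\frac{x_{\ell-1}-x_0-u_{\ell-1}}{b_n}\Big).$$
Further, we put
$$\Delta_n(u):=\sqrt{N_n}\,\big(\hat\varrho_n(u)-\mathbb E\hat\varrho_n(u)\big),\qquad v_n:=\operatorname{Var}\Delta_n(u),\qquad\sigma^2(u):=\lambda\varrho^{(\ell)}(u)\int k_D^2 .$$

Let $A\subset I:=\{0,\dots,\ell-1\}$ have $a$ elements. We call $(x_i)_{i\in A}$ an *$\varepsilon$-copy of $u_A$* if $\|(x_i-x_j)-(u_i-u_j)\|\le\varepsilon$ for all $i,j\in A$. Thus $f_n$ is supported on $2Rb_n$-copies of $u=u_I$. For $k\ge a$ let
$$G_k(A,\varepsilon):=\|\gamma^{(k)}\|_B,\qquad B=\{\text{the first $a$ variables form an $\varepsilon$-copy of }u_A\}.$$
The next two conditions are those of [10], in our notation.

**$\gamma(u,\infty)$.** For every $k>\ell$ we have $G_k(I,\varepsilon)=O(\varepsilon^D)$ as $\varepsilon\downarrow0$.

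**$\mathbf c_\ell(u,u')$.** For $\ell<k<2\ell$, the density $c^{(k)}$ is bounded when all its arguments lie in some neighbourhood of $\{\pm u_i,\pm u_i':1\le i<\ell\}$. Moreover,
$$\int_{\mathbb R^d}\big|c^{(2\ell)}(t_1,\dots,t_{\ell-1},z+t_1',\dots,z+t_{\ell-1}',z)\big|\,dz$$
is bounded for $(t,t')$ in some neighbourhood of $(u,u')$.

The hypotheses that [10, Theorem 5.3] places on the PP, for a single argument, are the following.

**$\mathbf H(u)$.** The PP is Brillinger-mixing, its cumulant densities exist up to order $2\ell$, the density $\varrho^{(\ell)}$ is continuous at $u$, and $\gamma(u,\infty)$ and $\mathbf c_\ell(u,u)$ hold.

Our additional condition is needed only in Section 5.

**$\gamma^*(u)$.** For every $A\subset I$ whose size $a$ satisfies $(\ell+1)/2<a<\ell$,
$$G_k(A,\varepsilon)=O\big(\varepsilon^{d(2a-\ell-1)}\big)\ \text{ for all }k>a,\qquad G_{2a}(A,\varepsilon)=o\big(\varepsilon^{d(2a-\ell-1)}\big).$$

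The $O$-bound would be $\gamma(u,\infty)$ for $a=\ell$, and it follows from Brillinger mixing for $a\le(\ell+1)/2$.

## 3 An upper bound for the variance

In this section the densities need not be bounded. We use the expansion of cumulants into indecomposable integrals recalled in the appendix. A *block* is a group of variables integrated against one cumulant measure, and a *cube* is a set $z+[0,1]^d$ with $z\in\mathbb Z^d$.

**Theorem 3.1.** *Let $\ell\ge3$ and let $\Psi$ satisfy $\mathbf H(u)$. Then $v_n\le b_n^{-\eta}+o(M_n)$ as $n\to\infty$, for every $\eta>0$.*

*Proof.* For a finite union $F$ of cubes, let $\mathcal F(F,\varepsilon)$ be the class of measurable $f$ with $|f|\le1$ that vanish unless $x_0\in F$ and $\mathbf x$ is an $\varepsilon$-copy of $u$. Put
$$\theta(\varepsilon):=\sup_F\ \sup_{f\in\mathcal F(F,\varepsilon)}\operatorname{Var}\Psi(f)/|F| .$$
This is finite by Lemma A.1. We first show that, for every $\eta>0$,
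$$\theta(\varepsilon)=O(\varepsilon^{D-\eta})+o(\varepsilon^{2d}).\tag{2}$$
Write $\operatorname{Var}\Psi(f)$ as the integral of $f(\mathbf x)f(\mathbf y)$ against the covariance measure of the process of $\ell$-tuples. We split this integral according to whether $y_0-x_0$ lies in a set $U$, which we now define.

For each set $Q$ of variables that meets both $\mathbf x$ and $\mathbf y$, fix $x_j,y_{j'}\in Q$ and put $z_Q:=(y_{j'}-u_{j'})-(x_j-u_j)$. The measure $\mu_Q(E):=\|\gamma^{(\#Q)}\|_{\{z_Q\in E\}}$ on $\mathbb R^d$ is finite. Call a cube *heavy* if its $\mu_Q$-measure exceeds $\varepsilon^d$ for some $Q$. Let $U$ be the union of all cubes within distance $1$ of a heavy cube or within distance $2\operatorname{diam}u+2$ of the origin. Then $|U|=O(\varepsilon^{-d})$.

*The region $y_0-x_0\notin U$.* For small $\varepsilon$ the two tuples have no common point. The covariance measure is then the sum of the products $\bigotimes_P\gamma^{(\#P)}$ over all partitions of the $2\ell$ variables in which some block meets both tuples. If a block contains two $x$-variables, its factor in Lemma A.1 tends to zero with $\varepsilon$, because its cumulant measure has an integrable reduced density. There are three cases.

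(i) Some block contains a whole tuple. This block has more than $\ell$ variables, so the term is $O(\varepsilon^D)|F|$ by $\gamma(u,\infty)$ and Lemma A.1.

(ii) There are at least three blocks. Lemma A.1 gives $O(\varepsilon^{2d})|F|$, which is $O(\varepsilon^D)|F|$ if $\ell=3$. If $\ell\ge4$, then there are at least four blocks or some block contains two $x$-variables. In both situations the term is $o(\varepsilon^{2d})|F|$.

(iii) There are two blocks $P$ and $Q$, and both meet both tuples. We may assume that $P$ contains two $x$-variables. Fix the variables in $P$. Then $x_j$ is confined to a ball of radius $\varepsilon$, and $z_Q$ to a ball of radius $2\varepsilon$. Since $\|z_Q-(y_0-x_0)\|\le2\varepsilon$, the vector $z_Q$ lies in no heavy cube. The integral over $Q$ is therefore $O(\varepsilon^d\cdot\varepsilon^d)$, and the term is $o(\varepsilon^{2d})|F|$.

*The region $y_0-x_0\in U$.* Let $Y(E)$ be the number of $\varepsilon$-copies of $u$ in $\Psi$ with $x_0\in E$. Put $Y_0:=Y([0,1]^d)$ and $Y_1:=Y([0,1]^d+U)$. By stationarity and Hölder's inequality, for $p\ge2$ this region contributes at most
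$$|F|\big(\mathbb E[Y_0Y_1]+\mathbb EY_0\,\mathbb EY_1\big)\le2|F|\,\|Y_0\|_1^{1-2/p}\,\|Y_0\|_2^{2/p}\,\|Y_1\|_p .$$
Continuity of $\varrho^{(\ell)}$ at $u$ gives $\mathbb EY_0=O(\varepsilon^D)$ and $\mathbb EY_1=O(\varepsilon^{D-d})=O(1)$. By Lemma A.1, $\|Y_0\|_2=O(1)$ and every cumulant of $Y_1$ is $O(\varepsilon^{-d})$. By definition of $\theta$ we also have $\operatorname{Var}Y_1\le C\theta(\varepsilon)\varepsilon^{-d}$. Lemma A.2(a) now yields
$$\|Y_1\|_p\le C\big(\varepsilon^{-\eta/2}+(\theta(\varepsilon)\varepsilon^{-d})^{1/2}\big).$$
Choose $p$ with $2D/p\le\eta/2$. Adding the two regions, we obtain
$$\theta(\varepsilon)\le o(\varepsilon^{2d})+C\varepsilon^{D-\eta}+C\varepsilon^{D-\eta/2}\big(\theta(\varepsilon)\varepsilon^{-d}\big)^{1/2}.$$
The last term is at most $\theta(\varepsilon)/2+C\varepsilon^{2D-d-\eta}$. Since $2D-d\ge D$, this proves (2).

The window $W_n$ is covered by $O(|W_n|)$ cubes. Taking $\varepsilon=2Rb_n$ in (2) gives $v_n=O(b_n^{-\eta})+o(b_n^{-d(\ell-3)})$ for every $\eta>0$. This proves the theorem for $\ell=3$. For $\ell\ge4$ it shows that $v_n=o(b_n^{-d(\ell-3)})$.

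It remains to prove $v_n=o(N_n)$ along any subsequence on which $v_n>b_n^{-\eta}$. We may assume $\eta\le D$. Along such a subsequence, eventually $\operatorname{Var}S_n\ge N_nb_n^{-\eta}\ge|W_n|^{\eta/D}$. Let $S_n'$ be whichever of $\Psi(f_n^+)$ and $\Psi(f_n^-)$ has the larger variance, so that $\operatorname{Var}S_n'\ge\frac14\operatorname{Var}S_n$. By Lemmas A.1 and A.2(b), the standardized $S_n'$ is asymptotically standard normal. As $S_n'\ge0$, this forces $\mathbb ES_n'/\sqrt{\operatorname{Var}S_n'}\to\infty$. Since $\mathbb ES_n'=O(N_n)$, we conclude that $\operatorname{Var}S_n=o(N_n^2)$. $\square$

## 4 Lower bounds for the variance

In this section the windows, the bandwidths, the kernel and the argument $u$ are given. The PPs that we construct depend on them.

### 4.1 Long-range dependence between subconfigurations

We state the construction with free parameters, since it will be used again in Section 5.

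**Proposition 4.1.** *Let $a$ be an integer with $(\ell+1)/2<a<\ell$. There are a constant $c_0>0$ and a Poisson cluster process $\Psi_0$ with smooth, strictly positive product densities such that the following holds. Let $n_1<n_2<\dots$, put $\beta_j:=b_{n_j}$, and let $\tau_j>0$ satisfy*
$$j^4\tau_j\le N_{n_j},\qquad\sum_j\tau_j\beta_j^{d(2a-\ell-1)}<\infty.\tag{3}$$
*Then there is a PP $\Psi$ satisfying $\mathbf H(u)$ with the following properties.*

*(i) All its product densities are bounded and continuous. Those of order less than $2a$ equal those of $\Psi_0$.*

*(ii) For all large $j$ and all $n\ge n_j$ we have $v_n\ge c_0\,\tau_j\,(b_n/\beta_j)^D$.*

*(iii) For $A'\subset I$ of size $a'\ge2$ we have $G_k(A',\varepsilon)=O(\varepsilon^{d(a'-1)})$, except when $k=2a$ and $a'\le a$. In that case*
$$G_{2a}(A',\varepsilon)\le C\varepsilon^{d(a'-1)}+C\sum_j\tau_j\beta_j^{d(2a-\ell-1)}\min\{1,\varepsilon/\beta_j\}^{d(a'-1)}.$$

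*Proof. Construction.* Let $A=\{0,\dots,a-1\}$. Choose $\phi\in C_c^\infty(\mathbb R^d)$ with $\int\phi=0$ and $\int\phi^a=1$, and put
$$\Phi(t_0,\dots,t_{a-1}):=\int\prod_{i\in A}\phi(t_i-s)\,ds .$$
Replacing $\phi$ by $L^{-d/a}\phi(\cdot/L)$ replaces $\Phi$ by $\Phi(\cdot/L)$. We may therefore assume that
$$|\Phi(t_0,\dots,t_{a-1})-1|\le\frac1{4\|k_D\|_1}\quad\text{whenever all }\|t_i\|\le R.\tag{4}$$

Put $V_j:=j^4\tau_j\beta_j^{-D}$, so that $V_j\le|W_{n_j}|$ by (3). By John's ellipsoid theorem there is a linear map $T_j$ with $|\det T_j|=c_dV_j$ such that $W_{n_j}$ contains a translate of $T_jb(o,1)$. Here $c_d>0$ depends only on $d$.

With the constants $C_m$ of Lemma A.3, choose integers $m_j>d$ tending to infinity so slowly that $\sum_jj^{-2}C_{m_j}<\infty$. Let $Z_1,Z_2,\dots$ be independent fields from that lemma, with parameters $m_j$ and $\eta_j$. The numbers $\eta_j\to0$ are fixed below. For $\mathbf x\in(\mathbb R^d)^a$ define
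$$\Lambda_j(\mathbf x):=j^{-2}\beta_j^{-d}\int Z_j(T_j^{-1}z)\prod_{i\in A}\phi\Big(\frac{x_i-u_i-z}{\beta_j}\Big)\,dz .$$
Then $|\Lambda_j|\le Cj^{-2}C_{m_j}$, and $\Lambda_j$ is supported on $C\beta_j$-copies of $u_A$. Its integral over any one variable is zero.

Fix a smooth, translation-invariant function $\Lambda_0\ge0$ on $(\mathbb R^d)^a$ that vanishes when the diameter is large and exceeds $C\sum_jj^{-2}C_{m_j}$ on all $Cb_1$-copies of $u_A$. This choice does not depend on $(n_j)$ or $(\tau_j)$. Given the fields, take a Poisson process on $(\mathbb R^d)^a$ with intensity $\Lambda_0+\sum_{j\ge1}\Lambda_j\ge0$. Let $\Psi$ consist of all $a$ components of all its points. This PP is simple and stationary. Let $\Psi_0$ be obtained in the same way from $\Lambda_0$ alone. The density $p_k$ of its $k$th factorial moment measure is smooth, and $p_k\ge\lambda^k$.

*Cumulants.* For bounded $h$ with bounded support, the vanishing marginals of the $\Lambda_j$ give
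$$\mathbb E\Big[\prod_{x\in\Psi}(1+h(x))\,\Big|\,(Z_j)\Big]=\mathbb E\Big[\prod_{x\in\Psi_0}(1+h(x))\Big]\exp\Big(\sum_{j\ge1}\int h^{\otimes a}\Lambda_j\Big).\tag{5}$$
The exponent is a bounded, centered random variable and is homogeneous of degree $a$ in $h$. Take expectations and logarithms, and expand in $h$. It follows that $\Psi$ and $\Psi_0$ have the same $\gamma^{(k)}$ unless $k=ma$ with $m\ge2$. For such $k$, the densities differ by a constant multiple of the symmetrization of
$$\sum_{j\ge1}\operatorname{Cum}\big(\Lambda_j(\mathbf x^1),\dots,\Lambda_j(\mathbf x^m)\big).$$
This is a uniformly convergent series of bounded continuous functions, which proves (i).

Write the $j$th summand as $\mathbb 1_{\{m=2\}}g_j+e_{j,m}$, where $g_j$ is the covariance obtained when $Z_j$ is replaced by the Gaussian field $X$ of Lemma A.3. Each $e_{j,m}$ is bounded and vanishes when the diameter of its arguments is large. Choose $\eta_j\le1/j$ so small that
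$$|e_{j,m}|\le2^{-j}(1+\operatorname{diam})^{-m_j}\quad\text{for }2\le m\le m_j .$$
For each $m$, the sum $\sum_je_{j,m}$ is then bounded and decreases faster than every power of the diameter. The same holds for every cumulant density of $\Psi$, apart from the contribution of $\sum_jg_j$ at order $2a$. For this contribution, the substitution $z=x_0-\beta_js$ gives
$$|g_j(\mathbf x,\mathbf y)|\le Cj^{-4}\,h_j(y_0-x_0)\,\mathbb 1\{\mathbf x,\mathbf y\text{ are }C\beta_j\text{-copies of }u_A\}.\tag{6}$$
Here $h_j$ is an average of translates of $z\mapsto\operatorname{Cov}(X(o),X(T_j^{-1}z))$, so $0\le h_j\le C$ and $\int h_j\le CV_j$.

By (6), the mass of $|g_j|$ per unit volume is at most
$$Cj^{-4}V_j\beta_j^{2d(a-1)}=C\tau_j\beta_j^{d(2a-\ell-1)}.$$
Hence $\Psi$ is Brillinger-mixing by (3). Condition $\mathbf c_\ell(u,u)$ holds because all densities are bounded and $2\ell\ne2a$.

To prove (iii), note that a bounded, rapidly decreasing density contributes $O(\varepsilon^{d(a'-1)})$ to $G_k(A',\varepsilon)$. The bounded function $\sum_j|g_j|$ contributes the same order if the copy of $u_{A'}$ uses variables of both $\mathbf x$ and $\mathbf y$, since all variables are then within bounded distance of each other. Otherwise the copy lies inside one of them, say $\mathbf x$, and $a'\le a$. The volume factor $\beta_j^{d(a-1)}$ for $\mathbf x$ is then replaced by $\min\{\varepsilon,\beta_j\}^{d(a'-1)}\beta_j^{d(a-a')}$. This proves (iii). The case $A'=I$ is $\gamma(u,\infty)$, so $\mathbf H(u)$ holds.

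*Variance.* By (5), conditioning on the fields changes only the cumulant density of order $a$, compared with $\Psi_0$. Since $2a>\ell$, a partition of $I$ has at most one block of size $a$. Consequently
$$\mathbb E[S_n\mid Z_j]-\mathbb ES_n=\sum_\iota\int f_n(\mathbf x)\,\Lambda_j(x_{\iota(0)},\dots,x_{\iota(a-1)})\,p_{\ell-a}\big((x_i)_{i\notin\iota(A)}\big)\,d\mathbf x,$$
where $\iota$ runs over the injections $A\to I$. Let $j$ be large and $n\ge n_j$, so that $b_n\le\beta_j$. Only those $\iota$ contribute for which $u_{\iota(i)}=u_i+u_{\iota(0)}$ for all $i\in A$. The inclusion map is one of them.

Substitute $x_i=x_0+u_i+b_nt_i$, with $t_0=o$, and $z=x_0+u_{\iota(0)}+\beta_js$. This gives
$$\mathbb E[S_n\mid Z_j]-\mathbb ES_n=j^{-2}b_n^D\int Z_j(T_j^{-1}z)\,w(z)\,dz,\qquad w:=\mathbb 1_{W_n}*\mu .$$
Here $\mu$ is a signed measure whose support and total variation are bounded uniformly in $j$ and $n$. Its total mass is a sum over the contributing $\iota$:
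$$\bar\mu=\sum_\iota\int k_D(t)\,p_{\ell-a}\big((u_i+b_nt_i)_{i\notin\iota(A)}\big)\,\Phi\Big(\frac{b_n}{\beta_j}\,(t_{\iota(i)})_{i\in A}\Big)\,dt .$$
By (4), $\bar\mu\ge\frac12\lambda^{\ell-a}$ for large $j$. The function $w-\bar\mu\mathbb 1_{W_n}$ is bounded and is supported within bounded distance of $\partial W_n$. Its squared $L^2$-norm is therefore $o(|W_n|)$.

The convex set $W':=T_j^{-1}W_n$ contains a unit ball $b(x,1)$. Hence $b(y,\frac12)\subset W'$ for every $y\in\frac12(x+W')$. With $\psi$ as in Lemma A.3, it follows that $\|\mathbb 1_{W'}*\psi\|_2^2\ge c|W'|$. Using Young's inequality for the remainder $w-\bar\mu\mathbb 1_{W_n}$, we get
$$\operatorname{Var}\int X(T_j^{-1}z)\,w(z)\,dz=|\det T_j|^2\,\|(w\circ T_j)*\psi\|_2^2\ge cV_j|W_n| .$$
The covariance functions of $X$ and $Z_j$ differ by $O(\eta_j)$ in $L^1$. Replacing $X$ by $Z_j$ thus changes this variance by $O(\eta_jV_j|W_n|)$. For large $j$ we obtain
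$$\operatorname{Var}S_n\ge\operatorname{Var}\mathbb E[S_n\mid Z_j]\ge c_0\,j^{-4}b_n^{2D}V_j|W_n|=c_0\,\tau_j(b_n/\beta_j)^DN_n ,$$
where $c_0$ does not depend on $(n_j)$ or $(\tau_j)$. This is (ii). $\square$

**Theorem 4.2.** *Let $\ell\ge4$. In each of the following cases there is a PP that satisfies $\mathbf H(u)$, has bounded continuous product densities of all orders and a smooth, strictly positive $\varrho^{(\ell)}$, and obeys the stated lower bound.*

*(a) If $1\le\kappa_n=o(M_n)$, then $\limsup_n v_n/\kappa_n=\infty$.*

*(b) If $|W_n|\asymp n^d$ and $b_n\asymp n^{-\beta}$ with $0<\beta<1/(\ell-1)$, then $v_n\ge cM_n/(\log n)^4$ for all large $n$.*

*Proof.* Apply Proposition 4.1 with $a=\ell-1$ and $\tau_j=j^{-4}M_{n_j}$. Since $2a-\ell-1=\ell-3$, condition (3) holds for every choice of $(n_j)$. For (a), choose $n_j$ with $M_{n_j}\ge j^5\kappa_{n_j}$ and use (ii) at $n=n_j$. For (b), take $n_j=2^j$ and use (ii) for $2^j\le n<2^{j+1}$. $\square$

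### 4.2 Clumps of points

The term $b_n^{-\eta}$ in (1) reflects a different effect, which already occurs for $\ell=3$. The restriction on $u$ in the next theorem excludes only finitely many proper linear subspaces of $\mathbb R^D$.

**Theorem 4.3.** *Let $\ell\ge3$, and suppose that $u_2-u_1\ne u_i-u_{i'}$ for all $(i,i')\in I^2\setminus\{(2,1)\}$. Let $\kappa_n\ge1$ satisfy $\log\kappa_n=o(\log(1/b_n))$. Then there is a Poisson cluster process satisfying $\mathbf H(u)$ such that $\varrho^{(\ell)}$ is a positive constant near $u$ and $\limsup_nv_n/\kappa_n=\infty$.*

*Proof.* Put $e:=u_2-u_1$, $r_j:=2Rb_{n_j}$ and $K_j:=\lceil j\kappa_{n_j}\rceil$. Choose $(n_j)$ so that $r_1$ is small, $r_{j+1}\le r_j/(j+1)$ and $K_j\le r_j^{-1/j}$. Let $E_j:=b(o,r_j)\setminus b(o,r_{j+1})$.

A cluster of type $j$ consists of a parent $z$ and $K_j$ points $z+e+\xi_i$, where the $\xi_i$ are independent and uniform on $E_j$. The parents of type $j$ form a Poisson process of intensity $|E_j|/K_j$. Let $\Psi$ be the independent superposition of all these clusters and a unit-rate Poisson process of single points.

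For $k\ge2$, the measure $\gamma^{(k)}$ is the intensity measure of the $k$-tuples of distinct points within one cluster. It is absolutely continuous, and its mass per unit volume is at most $C\sum_jr_j^dK_j^{k-1}<\infty$. So $\Psi$ is Brillinger-mixing.

Differences within a cluster lie within distance $2r_1$ of $\{o,\pm e\}$. For small $r_1$, they stay away from all $u_i-u_{i'}$ with $i\ne i'$ and $\{i,i'\}\ne\{1,2\}$, and in particular from $\pm u_1,\dots,\pm u_{\ell-1}$. Thus all quantities in $\gamma(u,\infty)$ and $\mathbf c_\ell(u,u)$ vanish. At differences near $e$, the density of $\gamma^{(2)}$ is $\sum_j\mathbb 1_{e+E_j}=1$ almost everywhere. Hence $\lambda\varrho^{(\ell)}=\lambda^\ell+\lambda^{\ell-2}$ near $u$, and $\mathbf H(u)$ holds.

Regard $S_n$ as a square-integrable functional of the Poisson process of clusters and single points, with intensity measure $\nu$. The Fock space isometry [15, Theorem 18.6] states that
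$$\operatorname{Var}S_n=\sum_{m\ge1}\frac1{m!}\int(\mathbb E\,\mathsf D^mS_n)^2\,d\nu^m,$$
where $\mathsf D^m$ is the $m$-fold add-one difference operator. Take $n=n_j$ and $m=\ell-1$. We keep only the part of the integral in which the added objects are:

- single points $x_0\in W_n$ and $x_0+u_i+b_nt_i$ for $3\le i<\ell$;
- one cluster of type $j$, with parent $x_0+u_1+b_nt_1$.

Here all $\|t_i\|\le R$. Then $\mathsf D^mS_n$ is the sum of $f_n$ over the tuples that use all the added single points and at least one point of the added cluster.

Tuples that also use a point of $\Psi$ contribute $O(K_jb_n^d)$ in expectation. The other tuples use two points of the cluster. For large $j$ these must be the parent in position 1 and another point in position 2, and the positions of the single points are then determined. These tuples contribute
$$\sum_{i\le K_j}k_D(t_1,\,t_1+\xi_i/b_n,\,t_3,\dots,t_{\ell-1}).$$
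Put $\bar k:=\int k_D\,dt_2$. Since $r_j=2Rb_n$ and $r_{j+1}/r_j\to0$, the average of $\mathbb E\,\mathsf D^mS_n$ over the $\xi_i$ equals $K_jb_n^d|E_j|^{-1}(\bar k+o(1))$, uniformly in $t$. We have $|E_j|\asymp b_n^d$, and $\int\bar k^2>0$ because $\int\bar k=1$. Jensen's inequality gives
$$\operatorname{Var}S_n\ge c\,\frac{|E_j|}{K_j}\,|W_n|\,b_n^{d(\ell-2)}K_j^2\ge cK_jN_n .$$
Thus $v_{n_j}\ge cj\kappa_{n_j}$ for large $j$. $\square$

The next result shows that, when $N_n$ grows polynomially, these large variances describe the typical error.

**Corollary 4.4.** *Suppose that $N_n\ge|W_n|^\eta$ for some $\eta>0$ and all large $n$. For the PPs of Theorems 4.2(a) and 4.3 there is a subsequence along which, for every $C$,*
$$\mathbb P\Big(|\hat\varrho_n(u)-\lambda\varrho^{(\ell)}(u)|\le C\sqrt{\kappa_n/N_n}\Big)\to0 .$$
*Along this subsequence, the $\chi^2$-test at $u$ based on [10, Corollary 5.4] accepts the true product density with probability tending to zero. For the PP of Theorem 4.2(b), the acceptance probability tends to zero along the whole sequence.*

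*Proof.* Take a subsequence on which $v_n/\kappa_n\to\infty$. In the last case take the whole sequence and $\kappa_n=1$. By Lemmas A.1 and A.2(b), $\Delta_n(u)/\sqrt{v_n}$ is asymptotically standard normal. Hence it lies in any deterministic interval of vanishing length with probability tending to zero. The test accepts only if $\hat\varrho_n(u)$ lies in an interval of length $O(N_n^{-1/2})$. $\square$

## 5 A central limit theorem under conditions on subconfigurations

Bounded product densities exclude the clumps of Section 4.2, and $\gamma^*(u)$ excludes the effect of Section 4.1. We now show that these two additions suffice. We also exclude pairs of arguments that describe the same point set up to translation, since the corresponding estimators count the same tuples.

**Theorem 5.1.** *Let $\ell\ge3$ and let $\Psi$ have bounded product densities of all orders. Let $u^1,\dots,u^q$ be arguments such that no two of the point sets $\{u_0^r,\dots,u_{\ell-1}^r\}$ are translates of each other. Assume $\mathbf H(u^r)$, $\gamma^*(u^r)$ and $\mathbf c_\ell(u^r,u^s)$ for all $r,s$. Then*
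$$\big(\Delta_n(u^r)\big)_{r=1}^q\xrightarrow[n\to\infty]{d}\mathcal N\big(0_q,\operatorname{diag}(\sigma^2(u^1),\dots,\sigma^2(u^q))\big),$$
*and the covariances converge. If all $\sigma^2(u^r)$ are positive, then $\sum_r\Delta_n(u^r)^2/\sigma^2(u^r)$ converges in distribution to $\chi_q^2$.*

*Proof.* Put $\varepsilon=2Rb_n$, and note that all cumulant densities are bounded. We first show that every indecomposable integral formed from $k\ge2$ tuples is $O(N_n)$.

Join two tuples if they share a variable, and call the connected components *islands*. The variables of an island lie within bounded distance of each other. If there is only one island, we bound all densities by constants. One tuple then ranges over a set of volume $O(N_n)$, and the other variables range over sets of bounded volume.

Now suppose there are at least two islands. Call two blocks adjacent if they meet a common island. By indecomposability, there is a connected family $\mathcal T$ of blocks that meets every island. Choose $\mathcal T$ minimal. Then every block of $\mathcal T$ meets at least two islands.

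We claim that there are two islands each of which meets only one block of $\mathcal T$. This is clear if $\mathcal T$ has one member. Otherwise a spanning tree of $\mathcal T$ has two leaves. Removing a leaf preserves connectedness, so by minimality each leaf meets an island that no other member of $\mathcal T$ meets.

In each of these two islands, choose a tuple that meets the corresponding block of $\mathcal T$. Let the two tuples have $a$ and $a'$ variables in their respective blocks, where $a\ge a'\ge1$. Let $P$ be the block containing the $a$ variables, and let $A$ be their index set.

Bound the densities of all blocks outside $\mathcal T$ by constants, and integrate their variables first. Each such variable is confined to a set of bounded volume. The $2\ell-a-a'$ of them that belong to the two chosen tuples are confined to balls of radius $\varepsilon$. Then integrate the blocks of $\mathcal T$ along a spanning tree, as in Lemma A.1, with each link contributing a bounded factor. In $P$ we retain the restriction to $\varepsilon$-copies. The integral is at most
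$$C|W_n|\,\varepsilon^{d(2\ell-a-a')}\,G_{\#P}(A,\varepsilon).\tag{7}$$
For every value of $a$ we have $G_{\#P}(A,\varepsilon)=O(\varepsilon^{d(2a-\ell-1)})$, by $\gamma(u^r,\infty)$, $\gamma^*(u^r)$ or Brillinger mixing. So (7) is $O(N_n\varepsilon^{d(a-a')})$. It follows that the joint cumulants of order $k\ge2$ of the $\Delta_n(u^r)$ are $O(N_n^{1-k/2})$.

It remains to find the covariances. Let $k=2$, and suppose first that the tuples share no variable. Then $\mathcal T=\{P\}$ and $\#P=a+a'$. The integral is $o(N_n)$ in each of the following cases, which are exhaustive.

- If $a>a'$, or if $a=a'<(\ell+1)/2$, this follows from (7).
- If $a=a'=(\ell+1)/2$, then $G_{2a}(A,\varepsilon)\to0$ by absolute continuity.
- If $(\ell+1)/2<a=a'<\ell$, we use the $o$-bound in $\gamma^*$.
- If $a=a'=\ell$, the integral is $O(\varepsilon^{2D}|W_n|)$ by $\mathbf c_\ell(u^r,u^s)$.

If the tuples share some but not all variables, a further variable is confined to a ball of radius $\varepsilon$, and the integral is $O(\varepsilon^dN_n)$. If they share all variables, the integral vanishes for small $\varepsilon$ unless the identification translates one configuration onto the other. This forces $r=s$ and the identity map, since a finite set is not a proper translate of itself. These terms add up to
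$$\int f_n^2\,d\alpha^{(\ell)}=N_n\big(\sigma^2(u^r)+o(1)\big).$$
The method of moments, the Cramér–Wold device and the continuous mapping theorem complete the proof. $\square$

For $\ell=3$, Condition $\gamma^*$ is void, so boundedness of the product densities is the only addition to the hypotheses on the PP. For $\ell\ge4$, each exponent in $\gamma^*$ is optimal in the following strong sense.

**Proposition 5.2.** *Let $(\ell+1)/2<a<\ell$, and let $u$, the windows, the bandwidths and the kernel be given. There is a PP for which $\Delta_n(u)$ does not converge in distribution to $\mathcal N(0,\sigma^2(u))$, although it satisfies all assumptions of Theorem 5.1 with $q=1$ apart from one: for sets $A$ of size $a$, the $o$ in $\gamma^*(u)$ is replaced by $O$.*

*Proof.* In Proposition 4.1, the value $\sigma^2(u)$ depends only on $\Psi_0$ and the kernel. Take $\tau_j=\tau$ with $c_0\tau>\sigma^2(u)$. Choose $n_j$ with $N_{n_j}\ge j^4\tau$ and $\beta_{j+1}\le\beta_j/2$. Then (3) holds, and $\limsup_nv_n>\sigma^2(u)$.

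For $(\ell+1)/2<a'\le a$, the series in part (iii) of that proposition is at most
$$C\varepsilon^{d(2a'-\ell-1)}\sum_j\min\Big\{(\beta_j/\varepsilon)^{d(2a'-\ell-1)},\ (\varepsilon/\beta_j)^{d(\ell-a')}\Big\}=O\big(\varepsilon^{d(2a'-\ell-1)}\big).$$
Moreover, $\varepsilon^{d(a'-1)}=o(\varepsilon^{d(2a'-\ell-1)})$ for every $a'<\ell$. Hence all $O$-bounds in $\gamma^*(u)$ hold, and so do the $o$-bounds for all sizes other than $a$.

The cumulant estimate in the proof of Theorem 5.1 uses only the $O$-bounds, so the fourth moments of $\Delta_n(u)$ are bounded. Convergence to $\mathcal N(0,\sigma^2(u))$ would then imply $v_n\to\sigma^2(u)$, a contradiction. $\square$

**Remark 5.3.** Proposition 5.2 concerns the order $k=2a$. We do not claim that the $O$-bounds in $\gamma^*$ for the other orders $k$ are individually necessary.

## Appendix: Indecomposable integrals and almost Gaussian fields

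We use the following formula of Leonov and Shiryaev [16] and Jolivet [12]; see also the appendix of [10]. Let $f_1,\dots,f_k$ be bounded functions on $(\mathbb R^d)^\ell$ with bounded support. Then $\operatorname{Cum}(\Psi(f_1),\dots,\Psi(f_k))$ is a finite sum of integrals, formed as follows. Start with $k$ tuples of $\ell$ variables each, and identify some variables that belong to different tuples. Partition the resulting variables into blocks $P$, and integrate $f_1\cdots f_k$ against $\bigotimes_P\gamma^{(\#P)}$. Only the *indecomposable* integrals occur. These are the ones for which the incidence graph of tuples and blocks is connected.

**Lemma A.1.** *Let $\Psi$ be Brillinger-mixing and $\varepsilon\le1$, and let $f_1,\dots,f_k$ belong to the class $\mathcal F(F,\varepsilon)$ of Section 3. An indecomposable integral with blocks $P_1,\dots,P_r$, taken with absolute values, is at most*
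$$C|F|\,\varepsilon^{d(r-1)}\prod_{i=1}^r\|\gamma^{(\#P_i)}\|_{B_i}.$$
*Here $B_i$ is the set on which the part of each tuple lying in $P_i$ is an $\varepsilon$-copy of the corresponding part of $u$. The constant does not depend on $F$, $\varepsilon$ or the $f_i$. In particular, the $k$th cumulant of $\Psi(f_1)$ is $O(|F|)$, and that of $S_n$ is $O(|W_n|)$.*

*Proof.* Join two blocks if they meet a common tuple, and choose a rooted spanning tree of this connected graph. Given the variables of its parent, a non-root block $P_i$ has one variable confined to a ball of radius $\varepsilon$. By translation invariance, integration over $P_i$ gives at most $C\varepsilon^d\|\gamma^{(\#P_i)}\|_{B_i}$. Integrate the leaves successively. Finally, one variable of the root lies within bounded distance of $F$, hence in a set of volume $O(|F|)$. $\square$

Janson [11, Theorem 1] proves the following. Suppose that the means and variances of a sequence of random variables converge, and that for some $m$ every cumulant of order at least $m$ tends to zero. Then the sequence converges to a normal law, possibly degenerate, and all its moments converge.

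**Lemma A.2.** *Let $L_n\to\infty$, and suppose that for every $k\ge3$ the $k$th cumulant of $Y_n$ is $O(L_n)$. Let $\eta>0$.*

*(a) For every $p\ge1$ we have $\|Y_n-\mathbb EY_n\|_p=O(\sqrt{\operatorname{Var}Y_n}+L_n^\eta)$.*

*(b) If $\operatorname{Var}Y_n\ge cL_n^\eta$, then $(Y_n-\mathbb EY_n)/\sqrt{\operatorname{Var}Y_n}$ is asymptotically standard normal.*

*Proof.* Divide $Y_n-\mathbb EY_n$ by $\sqrt{\operatorname{Var}Y_n}+L_n^\eta$ in (a), and by $\sqrt{\operatorname{Var}Y_n}$ in (b). All cumulants of order greater than $\max\{2,2/\eta\}$ then tend to zero. Janson's theorem gives (b). It also gives (a), since every subsequence has a further subsequence on which the variances converge. $\square$

Fix an even function $\psi\in C_c^\infty(\mathbb R^d)$ with $\psi\ge0$ and $\psi\ge1$ on $b(o,1)$. Let $X$ be the centered Gaussian field with covariance $\int\psi(x-z)\psi(x'-z)\,dz$. The point of the next lemma is that the bound $C_m$ does not depend on the accuracy $\eta$.

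**Lemma A.3.** *For every $m\ge2$ there is a constant $C_m$ with the following property. For every $\eta>0$ there is a centered, stationary, continuous random field $Z$ with finite range of dependence such that $|Z|\le C_m$ and, for $2\le k\le m$,*
$$\big|\operatorname{Cum}(Z(x_1),\dots,Z(x_k))-\operatorname{Cum}(X(x_1),\dots,X(x_k))\big|\le\eta\,\big(1+\operatorname{diam}\{x_1,\dots,x_k\}\big)^{-m}.$$

*Proof.* We iterate Matérn's hard-core thinning [17]. In each of $r$ rounds, take an independent unit-rate Poisson process. Accept those of its points that have neither another point of the same round nor a previously accepted point within distance $1$. Let $\Theta$ be the set of all accepted points. Its points are at least distance $1$ apart.

Consider a ball of diameter $1$. In each round, with a fixed positive probability, it contains a point with no other point of that round within distance $1$. That point is either accepted or lies within distance $1$ of an accepted point. Hence, with probability at least $1-e^{-cr}$, the whole ball lies within distance $2$ of $\Theta$.

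Choose $\chi\in C_c^\infty((-3,3)^d)$ with $\chi=1$ on $b(o,2)$, and a smooth function $h$ on $[0,\infty)$ with $h(t)=t^{-1/2}$ for $t\ge1$. For $y\in\Theta$ put
$$\chi_y(z):=\chi(z-y)\,h\Big(\sum_{y'\in\Theta}\chi(z-y')^2\Big).$$
Then $\sum_y\chi_y^2=1$ within distance $2$ of $\Theta$. By the hard-core property, the derivatives of $\chi_y$ have deterministic bounds that do not depend on $r$.

Let $(e_i)$ be the real trigonometric orthonormal basis of $L^2([-3,3]^d)$. Let the marks $\zeta_{y,i}$ be independent and identically distributed, independent of $\Theta$, and bounded, with the same first $m$ moments as the standard normal law. Such a law is provided by Gauss–Hermite quadrature. Define
$$Z(x):=\sum_{y\in\Theta}\sum_i\zeta_{y,i}\int\psi(x-z)\,\chi_y(z)\,e_i(z-y)\,dz .$$
Only boundedly many $y$ contribute to $Z(x)$. The integrals are Fourier coefficients of compactly supported functions with uniformly bounded derivatives, so the series converges absolutely and uniformly. Thus $Z$ is continuous, and $|Z|\le C_m$ with $C_m$ independent of $r$. The field is centered and stationary. The value $Z(x)$ depends only on the marked Poisson points within distance $r+C$ of $x$.

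Given $\Theta$, the cumulants of $Z$ of orders $1$ and $3,\dots,m$ vanish. By Parseval's identity, its conditional covariance is
$$\int\psi(x-z)\,\psi(x'-z)\sum_y\chi_y(z)^2\,dz .$$
Outside an event of probability at most $Ce^{-cr}$, we have $\sum_y\chi_y^2=1$ on the supports of all the functions $\psi(x_i-\cdot)$. The conditional moments of order at most $m$ then equal those of $X$. Consequently the moments, and hence the cumulants, of order at most $m$ differ from those of $X$ by at most $Ce^{-cr}$, uniformly in the $x_i$. The cumulants of both fields vanish when the diameter exceeds $2m(r+C)$. It suffices to take $r$ large. $\square$
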